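\documentclass[10pt,reqno]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}^\star}
\newcommand{\pen}{\mathcal{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\MEC}{\mathrm{MEC}}
\newcommand{\moral}{\mathrm{moral}}
\newcommand{\dg}{\mathrm{degree}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\all}{\mathrm{all.opt}}

\title{A short proof of equivalence class recovery in Gaussian latent variable
causal models with unknown additive interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

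\begin{document}
\maketitle

\begin{abstract}
Perturbation data can reveal causal directions even when the targets are unknown and latent confounders are perturbed too. Taeb, Gamella, Heinze-Deml and B\"uhlmann make this precise for linear Gaussian models: if the graph is sparse and the latent effects are incoherent, the minimizers of a penalized likelihood score form the interventional equivalence class of the true graph. We give a short proof of their theorem. The latent effects are removed by Pythagoras' theorem, and one identity for triangular matrices then determines both the intervention targets and their parents. The proof keeps the original constants. It uses neither the original truthfulness assumption nor uniform convergence of the likelihood. The companion theorem on known latent perturbations follows in a few more lines.
\end{abstract}

\section{Introduction}

A distribution that is faithful to a directed acyclic graph (DAG) determines the \emph{Markov equivalence class} of that graph \citep{VP}. Data from several environments can determine more. A change in the noise variance of a variable typically orients the edges at that variable, and the analyst need not be told where the change took place \citep{TP,GTHB}. Latent variables obstruct this reasoning, because they create dependencies that may themselves vary between environments.

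\citet{TGHB} address both difficulties with a regularized maximum-likelihood estimator called \emph{UT-LVCE}. Their main result, the theorem of their Section~3.2, concerns a sparse DAG and latent effects that are spread over many observed variables.\footnote{Pointers to that work refer to the arXiv version whose title is given in the bibliography.} It says that in large samples the estimator finds the true intervention targets, and that the best scoring DAGs make up the interventional equivalence class of the true one.

In this paper, we derive that theorem from two short computations. The first deals with the latent variables. Each precision matrix is a sparse matrix minus a latent term. We project away the fitted latent term on the left and the true latent term on the right. A sparse matrix keeps a fixed fraction of its norm under these projections, so the sparse parts are close whenever the precision matrices are close. The second computation deals with the interventions. If $B$ is the connectivity matrix, $\Omega_e$ is the diagonal noise covariance in environment $e$, and $C_e$ is the covariance given the latent variables, then
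\begin{equation}
C_eC_1^{-1}=(\id-B)^{-1}\,\Omega_e\Omega_1^{-1}\,(\id-B).
\label{eq:key}
\end{equation}
In a causal ordering all three factors are triangular. Hence the diagonal of $C_eC_1^{-1}$ lists the noise variance ratios, each at its own variable, \emph{whatever the DAG is}. This gives the targets. The corresponding left eigenvectors give their parents.

\subsection{Related work}

The only earlier proof we know is the original one, which passes through eight lemmas and two propositions \citep[Appendices B, C, F and G]{TGHB}. Table~\ref{tab} compares it with ours, which has three lemmas. Two of the steps we avoid also need repair. First, the original argument counts targets using an observational environment, which the theorem does not assume. Second, it bounds the incoherence of a sum of two matrices by twice the smaller incoherence plus the larger. This bound fails in general. If $u\in\mathbb{R}^p$ is the all-ones vector and $v=u+\mathbf{e}_1$, the column spaces of $uu^T$ and $vv^T$ have incoherence at most $2/\sqrt p$, while that of $uu^T\pm vv^T$ contains $\mathbf{e}_1$ and has incoherence one. Our argument never adds the two column spaces.

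\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.4cm}|p{6.3cm}|p{4.7cm}|}
\hline
Step & \citet{TGHB} & This paper\\\hline
Latent effects & three lemmas on sparse and incoherent matrices & one orthogonal decomposition\\\hline
Targets & rank counting, observational environment & diagonal of \eqref{eq:key}\\\hline
Their parents & three lemmas, case analysis, truthfulness & eigenvectors of \eqref{eq:key}\\\hline
Sampling error & uniform convergence on a compact set & comparison with the true model\\\hline
\end{tabular}
\caption{\small The ingredients of the two proofs.}
\label{tab}
\end{table}

The closest other work is \citet{GTHB}, who characterize the equivalence class without latent variables, also under a truthfulness assumption. Lemma~\ref{lem:transfer} below is due to them and to \citet{TGHB}. We reprove it using differences of precision matrices, a familiar device for linear interventional models \citep{Varici,Squires}.

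Several of our other tools have precedents. Lemma~\ref{lem:latent} is a variant of the rank-sparsity uncertainty principle of \citet{CSPW}, and conditions on degree times squared incoherence appear in \citet{HKZ}. The fact about diagonals in \eqref{eq:key} is known in control theory, where it says that a triangular matrix has the identity as its relative gain array \citep[see][]{JS}. The eigenvector step is the usual uniqueness argument for joint diagonalization, which underlies backShift \citep{backshift} and the original proof. The way we use faithfulness is standard \citep{RU}, as is the comparison of a minimizer with the truth \citep{vdG}. What we add is the use of different projections on the two sides, and the observation that the diagonal in \eqref{eq:key} matches eigenvectors to variables. That matching is the job of the truthfulness assumption in the earlier papers.

\subsection{Notation}

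We write $[p]=\{1,\dots,p\}$, $\mathbf{e}_i$ for the coordinate vectors, $\col$ for the column space and $\|\cdot\|_F$ for the Frobenius norm. A subspace $T$ with orthogonal projector $P_T$ has incoherence $\inc[T]=\max_i\|P_T\mathbf{e}_i\|_2$. For a DAG $\D$ on $[p]$, $\PA_\D(i)$ is the parent set of $i$, and $B\sim\D$ means that $B_{ij}\ne0$ only if $j\in\PA_\D(i)$. The class $\MEC(\D)$ consists of the DAGs sharing the skeleton and v-structures of $\D$. The graph $\moral(\D)$ joins nodes that are adjacent or have a common child, and $\dg[\cdot]$ is the maximal degree. For diagonal matrices $\Omega_1,\dots,\Omega_m$, the set $\mathbb{I}(\{\Omega_e\})$ collects the indices $i$ at which $[\Omega_e]_{ii}$ depends on $e$.

\section{Modeling framework and penalized likelihood}

This section recalls the model and the estimator of \citet{TGHB}, and describes which DAGs receive the same score.

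\subsection{Modeling framework}

A \emph{model} is a tuple $\theta=(\D,\I,B,\Gamma,\{\Omega_e,\Psi_e\}_{e=1}^m)$ with $B\sim\D$ and $\mathbb{I}(\{\Omega_e\})\subseteq\I\subseteq[p]$. Here $\Gamma$ has $p$ rows and any number of columns, each $\Omega_e$ is diagonal and positive definite, and each $\Psi_e$ is positive definite. In environment $e\in[m]$,
\[
X^e=BX^e+\Gamma H^e+\epsilon^e,\qquad H^e\sim\mathcal{N}(0,\Psi_e),\quad \epsilon^e\sim\mathcal{N}(0,\Omega_e),
\]
where the latent vector $H^e$ is independent of $\epsilon^e$, and $\epsilon^e$ includes the additive interventions. Put
\begin{equation}
A=\id-B,\qquad W=A^{-1}\Gamma,\qquad C_e=A^{-1}\Omega_eA^{-T},\qquad \Sigma_e=C_e+W\Psi_eW^T .
\label{eq:cov}
\end{equation}
Thus $\Sigma_e$ is the covariance of $X^e$, and $C_e$ is its covariance given $H^e$. The latent effects are measured through the subspace
\[
T_e=\col(A^T\Omega_e^{-1}\Gamma)=\col(C_e^{-1}W).
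\]
We say that a pair $(\D,\I)$ \emph{represents} a tuple $C=(C_1,\dots,C_m)$ of positive definite matrices if $C$ has the form in \eqref{eq:cov} for some $B\sim\D$ and diagonal $\Omega_e$ with $\mathbb{I}(\{\Omega_e\})\subseteq\I$.

Stars mark the fixed population model $\theta^\star$. Its targets are $\I^\star=\mathbb{I}(\{\Omega_e^\star\})$, and every edge of $\D^\star$ has a nonzero coefficient.

\subsection{Scoring DAGs}

We observe $n_e$ independent draws from environment $e$, with sample covariance $\hat\Sigma_e$. Let $n=\sum_en_e$, and suppose that $\hat\pi_e=n_e/n\to\pi_e^\star>0$. The estimator minimizes
\begin{equation}
\begin{aligned}
\mathrm{score}(\theta)&=\sum_{e=1}^m\hat\pi_e\left(\log\det\Sigma_e+\mathrm{tr}(\Sigma_e^{-1}\hat\Sigma_e)\right)+\lambda\pen(\D,\I),\\
\pen(\D,\I)&=\|\D\|_{\ell_0}+p\,\dg[\moral(\D)]+\gamma|\I|,
\end{aligned}
\label{eq:score}
\end{equation}
where $\|\D\|_{\ell_0}$ counts edges and $\lambda,\gamma>0$. We abbreviate $\pen^\star=\pen(\D^\star,\I^\star)$. The minimum is taken over the models whose matrices lie in a parameter space $\F$, written $\theta\in\F$, subject to a constraint on the latent part given in each theorem. The DAGs, connectivity matrices and target sets of all minimizers form the sets $\hat\D_\all$, $\hat B_\all$ and $\hat\I_\all$.

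The definition of the estimator presupposes that the minimum is attained. This is automatic if $\F$ is compact, as \citet{TGHB} assume.\footnote{The score is continuous and all constraints are closed. For the incoherence constraint below, note that $\inc[\col(G)]\le c$ holds exactly when $\|Gx\|_\infty\le c\|Gx\|_2$ for all $x$.} We make no other use of compactness.

\subsection{Score equivalent DAGs}

\begin{defn}[Interventional equivalence class, \citealp{GTHB}]
The class $\I\text{-}\MEC(\D)$ consists of the $\D'\in\MEC(\D)$ with $\PA_{\D'}(i)=\PA_\D(i)$ for all $i\in\I$. We write $\M=\I^\star\text{-}\MEC(\D^\star)$.
\end{defn}

\begin{lemma}[Rewriting a model on an equivalent DAG]
For every model $\theta$ and every $\D'\in\I\text{-}\MEC(\D)$, there is a unique model $\theta_{\D'}$ with DAG $\D'$ and the same $\I$, $C_e$, $W$ and $\Psi_e$. It has the same $\Sigma_e$, $T_e$ and score as $\theta$.
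\label{lem:transfer}
\end{lemma}

Appendix~\ref{app:transfer} contains the proof. For $\D\in\M$, let $B^\star_\D$ be the connectivity matrix of $\theta^\star_\D$, so that $B^\star_{\D^\star}=B^\star$. As in \citet[Appendix C]{TGHB}, $\F$ is taken to contain the population models $\theta^\star_\D$, $\D\in\M$.

For equivalent DAGs to tie exactly on a finite sample, $\F$ must not favor one of them. Call $\F$ \emph{invariant} if $\theta\in\F$ implies $\theta_{\D'}\in\F$ whenever $\I=\I^\star$ and $\D,\D'\in\M$. Call it \emph{locally invariant} if this holds for the models whose $(C_e,\Sigma_e)_e$ lie in some neighborhood of the population values. The unrestricted space is invariant, and so is any compact space defined by bounds on $C_e$, $W$ and $\Psi_e$. The example in \citet[Appendix C]{TGHB} bounds $\|A\|_F$ and the eigenvalues of $A\Sigma_eA^T$. For each DAG these are continuous in $(C_1,\Sigma_e)$, so that space is locally invariant when the models $\theta^\star_\D$ satisfy the bounds strictly.

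\section{Identifiability guarantees}

Section~\ref{sec:dense} states the main theorem, in which the latent perturbations are arbitrary. Section~\ref{sec:known} states its companion, in which they are known.

\subsection{Equivalence class characterization under incoherent latent effects}
\label{sec:dense}

Let $d^\star=\dg[\moral(\D^\star)]$, $\inc_e^\star=\inc[T_e^\star]$ and $\Delta_e=\Omega_e^\star(\Omega_1^\star)^{-1}$.

\begin{assumption}
sparsity and incoherence: $32\,d^\star(\inc_e^\star)^2<1$ for all $e\in[m]$.
\label{as:inc}
\end{assumption}
\begin{assumption}
faithfulness: each conditional independence of $\mathcal{N}(0,C_1^\star)$ is a d-separation in $\D^\star$.
\label{as:faith}
\end{assumption}
\begin{assumption}
heterogeneity: for all $i\in\I^\star$ and $j\ne i$, some $e$ has $[\Delta_e]_{ii}\ne[\Delta_e]_{jj}$.
\label{as:het}
\end{assumption}

All three follow from the hypotheses of \citet{TGHB}. Assumption~\ref{as:inc} is theirs. They ask for faithfulness in every environment, and for one environment per target $i$ that raises its variance and separates it from all $j$. We omit their fourth hypothesis, truthfulness.

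\begin{theorem}[Equivalence class characterization under incoherent latent effects]
Minimize \eqref{eq:score} subject to $\inc[T_e]\le2\,\inc_e^\star$ for all $e$. Let Assumptions \ref{as:inc}--\ref{as:het} hold, and let $0<\gamma\le d^\star$.
\begin{enumerate}
\item[(a)] \emph{Infinite data.} If $\hat\Sigma_e=\Sigma_e^\star$ and $\hat\pi_e=\pi_e^\star$, then for all sufficiently small $\lambda>0$,
\[
\hat\D_\all=\M,\qquad \hat\I_\all=\{\I^\star\},\qquad B^\star\in\hat B_\all .
\]
\item[(b)] \emph{Sampled data.} Let $\lambda\to0$ and $n\lambda\to\infty$, and fix $\varepsilon>0$. With probability tending to one, every minimizer has $\D\in\M$, $\I=\I^\star$ and $\|B-B^\star_\D\|_F<\varepsilon$. For locally invariant $\F$, with probability tending to one,
\[
\hat\D_\all=\M,\qquad \hat\I_\all=\{\I^\star\},\qquad \mathrm{dist}(B^\star,\hat B_\all)<\varepsilon .
\]
\end{enumerate}
\label{thm:main}
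\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. The next two remarks relate it to the original wording.

\medskip\noindent\emph{Remark 1:} The original statement merges (a) and (b). We separate them because two of its clauses cannot be read literally for sampled data. Take $p=2$, the graph $1\to2$, identical environments and $\Gamma^\star=0$, so that the constraint forces $\Gamma=0$. The fitted edge weight is then a least squares coefficient with a continuous distribution. Hence $B^\star\in\hat B_\all$ can only be meant in the limit. Next, let $\F$ consist of a small compact neighborhood of the population parameters for $1\to2$ and the single population point for $2\to1$. The first DAG almost surely scores strictly better, although both belong to $\M$. Hence exact ties require a condition on $\F$ such as local invariance, which the original leaves implicit.

\medskip\noindent\emph{Remark 2:} Our range of $\lambda$ contains the original one. There, $\lambda$ must dominate the fluctuation of the likelihood over $\F$. This fluctuation is at least $\sum_e\hat\pi_e\mathrm{tr}((\Sigma_e^\star)^{-1}\hat\Sigma_e)-p$, which is distributed as $\chi^2_{np}/n-p$. So a sequence $\lambda$ that is admissible there has $\sqrt n\lambda\to\infty$. Our condition also admits the BIC rate $\lambda=(\log n)/n$.

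\subsection{Equivalence class characterization under known latent perturbations}
\label{sec:known}

Incoherence can be traded for knowledge of how the latent variables are perturbed.

\begin{theorem}[Equivalence class characterization under known latent perturbations]
Suppose that $\Psi_e^\star=\psi_e^\star\id$, $\psi_1^\star\ne\psi_2^\star$ and $\Omega_1^\star=\Omega_2^\star$. Minimize \eqref{eq:score} subject to $\Psi_e=\psi_e^\star\id$ for all $e$. Under Assumptions \ref{as:faith} and \ref{as:het}, and for any $\gamma>0$, conclusions (a) and (b) of Theorem~\ref{thm:main} hold, with ``invariant'' in place of ``locally invariant''.
\label{thm:known}
\end{theorem}

We prove this in Appendix~\ref{app:known}. It corresponds to the theorem in Section~3.3 of \citet{TGHB}, without truthfulness and without the restriction $\gamma<1/|\I^\star|$. The condition $\psi_1^\star\ne\psi_2^\star$ is part of their heterogeneity assumption when $|\I^\star|\ge2$, and their proof uses it in all cases.

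\section{Discussion and Future Work}

We have reduced the recovery of the equivalence class to a stability bound for the sparse part of a precision matrix and the identity \eqref{eq:key}. The data enter only through $\hat\Sigma_e-\Sigma_e^\star=O_P(n^{-1/2})$, so the proof also covers non-Gaussian data with the same covariances and finite fourth moments. We have not treated approximately known latent perturbations, for which \citet{TGHB} have a further result. Another open direction is to let $p$ grow with $n$. Lemma~\ref{lem:latent} has a dimension-free constant, but the neighborhood in Lemma~\ref{lem:graph} would have to be quantified.

\appendix
\section*{Supplementary Material}

\section{Standard facts}

We use three textbook facts about DAG models \citep{VP,Lauritzen}. None involves latent variables or interventions.
\begin{enumerate}
\item[(F1)] A positive definite matrix $C$ equals $(\id-B)^{-1}\Omega(\id-B)^{-T}$ for some $B\sim\D$ and diagonal $\Omega$ if and only if every d-separation in $\D$ is a conditional independence of $\mathcal{N}(0,C)$. In that case $B_{i,:}$ and $\Omega_{ii}$ are the coefficients and residual variance of the regression of variable $i$ on $\PA_\D(i)$. In particular they are continuous in $C$.
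\item[(F2)] Two nodes are nonadjacent in $\D$ if and only if some set d-separates them. They are nonadjacent in $\moral(\D)$ if and only if the set of all other nodes d-separates them. If $Z$ d-separates $i$ and $j$, a path $i-k-j$ is a v-structure if and only if $k\notin Z$.
\item[(F3)] All DAGs in $\MEC(\D)$ have the same d-separations.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

By (F1) and (F3), $C_1^{-1}=A'^T(\Omega_1')^{-1}A'$ for some $A'=\id-B'$ with $B'\sim\D'$ and some diagonal $\Omega_1'$. Each $i\in\I$ has the same parents in both graphs, so (F1) gives $A'_{i,:}=A_{i,:}$ and $[\Omega_1']_{ii}=[\Omega_1]_{ii}$. Let $\Omega_e'$ agree with $\Omega_e$ on $\I$ and with $\Omega_1'$ elsewhere. Then
\[
N_e:=(\Omega_e')^{-1}-(\Omega_1')^{-1}=\Omega_e^{-1}-\Omega_1^{-1}
\]
is diagonal and supported on $\I$, where the rows of $A$ and $A'$ agree. Therefore
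\[
A'^T(\Omega_e')^{-1}A'=C_1^{-1}+A'^TN_eA'=C_1^{-1}+A^TN_eA=C_e^{-1}.
\]
Set $\Gamma'=A'W$ and keep $\Psi_e$. This defines $\theta_{\D'}$, which is unique by (F1). The quantities $\Sigma_e$ and $T_e$ depend only on $(C_e,W,\Psi_e)$. The penalty is unchanged because $\D$ and $\D'$ have the same skeleton and moral graph. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We need two lemmas. The first passes from $\Sigma_e$ to $C_e$, and the second from $C_e$ to the graph and the targets.

\begin{lemma}[Removing the latent effects]
Let Assumption~\ref{as:inc} hold and let $0<\gamma\le d^\star$. Every model with $\pen(\D,\I)\le\pen^\star$ and $\inc[T_e]\le2\,\inc_e^\star$ satisfies
\[
\|C_e^{-1}-(C_e^\star)^{-1}\|_F^2\le\tfrac{32}{7}\,\|\Sigma_e^{-1}-(\Sigma_e^\star)^{-1}\|_F^2 .
\]
\label{lem:latent}
\end{lemma}

\begin{proof}
Put $S=C_e^{-1}-(C_e^\star)^{-1}$ and $E=\Sigma_e^{-1}-(\Sigma_e^\star)^{-1}$, and let $P$ and $P^\star$ be the orthogonal projectors onto $T_e$ and $T_e^\star$.

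Each of the three terms of $\pen^\star$ is at most $pd^\star$, so $\dg[\moral(\D)]\le3d^\star$. Off the diagonal, $C_e^{-1}=A^T\Omega_e^{-1}A$ is supported on $\moral(\D)$, and likewise for the population model. As $d^\star$ is a positive integer, each column $v$ of $S$ has at most $4d^\star+1\le5d^\star$ nonzero entries. For any subspace $T$ it follows that $\|P_Tv\|_2\le\inc[T]\|v\|_1\le\inc[T]\sqrt{5d^\star}\,\|v\|_2$. Since $S$ is symmetric,
\[
\|PS\|_F^2+\|SP^\star\|_F^2\le5d^\star(4+1)(\inc_e^\star)^2\|S\|_F^2\le\tfrac{25}{32}\|S\|_F^2 .
\]

The matrix $C_e^{-1}-\Sigma_e^{-1}=C_e^{-1}W\Psi_eW^T\Sigma_e^{-1}$ is symmetric with columns in $T_e$, so $\id-P$ annihilates it on either side. The same holds for the population model and $\id-P^\star$. Hence $(\id-P)S(\id-P^\star)=(\id-P)E(\id-P^\star)$, and Pythagoras' theorem gives
\[
\|S\|_F^2=\|PS\|_F^2+\|(\id-P)SP^\star\|_F^2+\|(\id-P)S(\id-P^\star)\|_F^2\le\tfrac{25}{32}\|S\|_F^2+\|E\|_F^2 .\qedhere
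\]
\end{proof}

\begin{lemma}[Reading off the targets and the graph]
Let Assumptions \ref{as:faith} and \ref{as:het} hold and let $\gamma>0$. There is a neighborhood $U$ of $C^\star$ with the following property. If $(\D,\I)$ represents a tuple in $U$ and $\pen(\D,\I)\le\pen^\star$, then $\I=\I^\star$ and $\D\in\M$.
\label{lem:graph}
\end{lemma}

\begin{proof}
By the continuity in (F1), the tuples represented by a given pair form a closed subset of the positive definite tuples. There are finitely many pairs, so we can choose $U$ to avoid every such set that misses $C^\star$. We may thus assume that $C_e^\star=A^{-1}\Omega_eA^{-T}$, where $A=\id-B$, $B\sim\D$ and $\mathbb{I}(\{\Omega_e\})\subseteq\I$. Then
\begin{equation}
A^{-1}(\Omega_e\Omega_1^{-1})A=C_e^\star(C_1^\star)^{-1}=(A^\star)^{-1}\Delta_eA^\star .
\label{eq:similar}
\end{equation}

\noindent\underline{Targets.} In a topological ordering of $\D$ the three factors on the left are triangular, so their product has the same diagonal as $\Omega_e\Omega_1^{-1}$. Using an ordering of $\D^\star$, the right side has the same diagonal as $\Delta_e$. Hence $\Omega_e\Omega_1^{-1}=\Delta_e$ for all $e$, and so $\I\supseteq\I^\star$.

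\smallskip\noindent\underline{Markov equivalence.} By (F1) and faithfulness, each d-separation in $\D$ holds in $\D^\star$. By (F2), the skeleton and moral graph of $\D$ contain those of $\D^\star$. Each of the three terms of $\pen(\D,\I)$ is therefore at least its counterpart in $\pen^\star$, which forces equality in all three. So $\I=\I^\star$ and the skeletons coincide. The v-structures coincide too, by the last part of (F2).

\smallskip\noindent\underline{Parents of the targets.} By \eqref{eq:similar}, $M=A(A^\star)^{-1}$ commutes with every $\Delta_e$, that is, $M_{ij}([\Delta_e]_{ii}-[\Delta_e]_{jj})=0$. For $i\in\I^\star$, Assumption~\ref{as:het} gives $M_{ij}=0$ for all $j\ne i$. Thus $A_{i,:}=M_{ii}A^\star_{i,:}$, and $A_{ii}=A^\star_{ii}=1$ yields $B_{i,:}=B^\star_{i,:}$. Finally, every edge of $\D$ has a nonzero coefficient. Otherwise we could delete it and still represent $C^\star$, with a skeleton that does not contain that of $\D^\star$. Hence $\PA_\D(i)=\PA_{\D^\star}(i)$.
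\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take each $\hat\Sigma_e$ to be positive definite, as it is almost surely once $n_e>p$. Up to a constant free of $\theta$, the score is $Q(\theta)+\lambda\pen(\D,\I)$, where
\[
Q(\theta)=\sum_{e=1}^m\hat\pi_e\sum_{j=1}^p(t_{ej}-1-\log t_{ej})\ge0
\]
and $t_{e1},\dots,t_{ep}$ are the eigenvalues of $\Sigma_e^{-1}\hat\Sigma_e$. In case (a), $Q(\theta^\star)=0$. In case (b), the eigenvalues at $\theta^\star$ are $1+O_P(n^{-1/2})$, so $Q(\theta^\star)=O_P(1/n)$. In both cases $Q(\theta^\star)/\lambda\to0$. Here and below, limits are taken as $\lambda\to0$ in (a) and in probability in (b). ``Eventually'' means for all small $\lambda$ in (a), and with probability tending to one in (b).

Let $\theta$ be any feasible model that scores no worse than $\theta^\star$. Since $\theta^\star$ is feasible, this includes every minimizer. Then
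\begin{equation}
Q(\theta)+\lambda\pen(\D,\I)\le Q(\theta^\star)+\lambda\pen^\star .
\label{eq:basic}
\end{equation}
The right side does not involve $\theta$, so what follows holds uniformly over all such $\theta$.

Divide \eqref{eq:basic} by $\lambda$. As $\pen$ takes finitely many values, eventually $\pen(\D,\I)\le\pen^\star$. Inequality \eqref{eq:basic} also gives $Q(\theta)\to0$. So all $t_{ej}\to1$, and hence $\Sigma_e\to\Sigma_e^\star$. By Lemma~\ref{lem:latent}, $C_e\to C_e^\star$. By Lemma~\ref{lem:graph}, eventually $\I=\I^\star$ and $\D\in\M$. By (F1), $B-B^\star_\D\to0$. This proves the first assertion of (b).

For the second assertion, take a minimizer $\theta$. By local invariance and Lemma~\ref{lem:transfer}, eventually every $\theta_{\D'}$ with $\D'\in\M$ is feasible and has the same score. So $\hat\D_\all=\M$, and the minimizer $\theta_{\D^\star}$ has its connectivity matrix within $\varepsilon$ of $B^\star$.

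In case (a), for small $\lambda$ every $\theta$ as above has $\pen(\D,\I)=\pen^\star$ and $Q(\theta)\ge0=Q(\theta^\star)$. So $\theta^\star$ is itself a minimizer, and by Lemma~\ref{lem:transfer} so is every $\theta^\star_\D$ with $\D\in\M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}
\label{app:known}

Only the appeal to Lemma~\ref{lem:latent} has to be replaced. A feasible model now has $\Sigma_e=C_e+\psi_e^\star WW^T$. With $c_e=\psi_e^\star/(\psi_2^\star-\psi_1^\star)$, the latent term cancels in
\[
\tilde C_e:=\Sigma_e-c_e(\Sigma_2-\Sigma_1)=A^{-1}\big(\Omega_e-c_e(\Omega_2-\Omega_1)\big)A^{-T}.
\]
For the population model this equals $C_e^\star$, because $\Omega_1^\star=\Omega_2^\star$. Hence $\Sigma_e\to\Sigma_e^\star$ for all $e$ implies $\tilde C_e\to C_e^\star$, and $\tilde C_e$ is eventually positive definite. The middle factor is diagonal, and outside $\I$ it does not depend on $e$. So $(\D,\I)$ represents $\tilde C$ with the same matrix $B$. We apply Lemma~\ref{lem:graph} and (F1) to $\tilde C$ in place of $C$. The rest of the proof of Theorem~\ref{thm:main} is unchanged, since Lemma~\ref{lem:transfer} preserves $\Psi_e$ and an invariant $\F$ contains each $\theta_{\D'}$. \qed

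\end{document}
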